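# Distribution-free generalization of deep ReLU classifiers for strongly mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with $W$ parameters and $L$ layers generalizes from about $WL\log W$ independent samples, for every data distribution and without any bound on the weights. The blocking technique extends this fact to $\beta$-mixing time series. Under strong mixing, or for Markov chains with only a spectral gap, the available bounds for deep networks require bounded weights and a Lipschitz loss. In this paper, we remove both requirements. For a chain with spectral gap $\gamma$, training and test classification errors differ uniformly by $O(\sqrt{WL\log W/(\gamma n)})$, which is optimal when $L\le W^{0.99}$. The same leading term holds under geometric strong mixing. The proof combines blocking with a new geometric result: for every distribution, the bracketing entropy of the network is $O(WL\log(W/\varepsilon))$.

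## 1. Introduction

Let $\{Z_t=(X_t,Y_t)\}_{t\ge1}$ be a labelled time series that is strongly mixing at a geometric rate; see Section 2.1. This paper asks whether the training error of a deep neural network (DNN) classifier is uniformly close to its test error, at the rate known for independent data. We assume nothing about the marginal distribution or the size of the weights.

A standard approach to such questions is the blocking technique. Lu et al. (2022) used it to analyse DNN-based GANs for time series. They approximate the series by a finitely dependent one, split it into independent blocks, and bound the empirical process of the discriminator class on the blocks. The approximation is uniform over the class because their networks have a bounded Lipschitz constant. Under $\beta$-mixing, a coupling gives the same uniformity.

Neither argument applies to our question. Classifiers are discontinuous, and strong mixing does not provide a coupling with independent blocks. Blocking still yields a Bernstein inequality for each fixed set, so we reverse the order of the two steps. We first enclose all classifiers in finitely many brackets, and then apply blocking to the brackets. The main work is to show that very few brackets suffice.

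### 1.1. Literature review

For independent data, Bartlett et al. (2019) proved that the VC dimension of ReLU networks is $O(WL\log W)$ and can be $\Omega(WL\log(W/L))$. Uniform convergence bounds were extended to $\beta$-mixing sequences by Yu (1994) and Karandikar and Vidyasagar (2002). Adams and Nobel (2010) proved a uniform law of large numbers for VC classes under every stationary ergodic process, without a rate.

Under strong mixing, Merlevède et al. (2009) proved a nearly optimal Bernstein inequality for one function. Vidyasagar (2005) studied learning under a fixed marginal distribution. Steinwart and Christmann (2009) obtained learning rates from covering numbers in the supremum norm, and Alquier and Kengne (2025) treated bounded-weight DNNs with regular losses on Markov chains. Supremum-norm covers are unavailable for an infinite class of classifiers, since distinct classifiers are at distance one.

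Brackets are the usual substitute [Andrews and Pollard (1994)]. However, bracketing numbers are not bounded in terms of the VC dimension, as the lines of finite projective planes show [Alon et al. (1987)]. Braverman et al. (2021) proved the bound $(d/\varepsilon)^{O(d)}$ for halfspaces in $\mathbb R^d$; see Haghtalab et al. (2020) and Dutta et al. (2022) for extensions. Applying this bound to a deep network by linearization gives an entropy exponential in the depth. General results for semialgebraic sets [Chazelle et al. (1991), Tidor and Yu (2024)] treat the dimension, here the number of parameters, as a constant.

### 1.2. Our contributions

Our first contribution is a generalization bound for ReLU classifiers under geometric strong mixing or a spectral gap. Its leading term is the VC bound for independent data, with $n$ replaced by the effective sample size. To our knowledge, no distribution-free bound polynomial in the size of a deep network was previously published in this setting.

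Our second contribution is a distribution-free bound on the bracketing entropy of ReLU networks, of the same order as the best bound on their VC dimension. It rests on a new cutting lemma. For polynomials in $W$ variables that span a space of dimension $N$, linearization needs a number of cells exponential in $N$. Our exponent is $O(W)$, and $N$ appears only in the base.

The lemma has two stages. The first classifies parameters by the leverage scores of a sample of polynomials, and is the main new step. Leverage scores under row scaling also underlie the transform of Forster (2002). The second stage infers signs from comparisons, an idea of Kane et al. (2017).

### 1.3. Organization of the paper and some notations

Section 2 states the assumptions, and Section 3 gives the main results. Section 4 contains examples and lower bounds. The proofs of the main results are in Section 5.

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$. Signs take values in $\{-1,0,1\}$. We set $v(p)=p\log(e/p)$ and $v(0)=0$; this function is increasing and concave on $[0,1]$.

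## 2. Preliminaries

### 2.1. Time Series Assumptions

Let $Z_1,\dots,Z_n$ take values in $\mathbb R^d\times\{0,1\}$. Let $\mu_n$ be their empirical measure, and put $\mu=\mathbb E\mu_n$. For a stationary series, $\mu$ is the stationary law. The strong mixing coefficients are
$$\alpha(k)=\sup_j\ \sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(Z_t,t\le j),\ F\in\sigma(Z_t,t\ge j+k)\big\}.$$
We use either of the following assumptions.

**Assumption 2.1.** For some $\tau\ge1$, we have $\alpha(k)\le e^{-k/\tau}$ for all $k\ge1$.

**Assumption 2.2.** The series is a stationary Markov chain whose transition operator has norm at most $1-\gamma<1$ on the mean-zero functions in $L^2(\mu)$.

Assumption 2.2 implies Assumption 2.1 with $\tau=1/\gamma$. Both enter the proof only through the following property of single sets.

**Condition B$(a,b)$.** For constants $a,b\ge1$, every Borel set $A$ and every $s>0$,
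$$\mathbb P\Big(|\mu_n(A)-\mu(A)|>\sqrt{\frac{a\,v(\mu(A))\,s}{n}}+\frac{bs}{n}\Big)\le6e^{-s}.$$

### 2.2. DNN Model Assumptions

**Assumption 2.3.** The network is feed-forward, with $U$ computation units arranged in $L$ layers. The pre-activation of a unit is an affine combination of the input coordinates and the outputs of units in earlier layers. Hidden units apply $z\mapsto\max(z,0)$. Every weight and bias is a fixed affine function of a parameter $w\in\mathbb R^W$.

This allows skip connections and weight sharing, and $w$ ranges over all of $\mathbb R^W$. If every unit has its own bias, then $U\le W$, which is the case quoted in the abstract.

Let $f_w(x)$ be the pre-activation of the output unit, and let $h_w(x)=\mathbf 1\{f_w(x)>0\}$. With $A_w=\{(x,y):h_w(x)\ne y\}$, the test and training errors are
$$R(w)=\mu(A_w),\qquad \widehat R(w)=\mu_n(A_w).$$
We put
$$H=WL\log(2WU).$$

## 3. Main Results

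### 3.1. Non-asymptotic bound for the classifier

**Theorem 3.1 (Generalization Bound).** *Let Assumption 2.3 and Condition B$(a,b)$ hold. Let $\delta\in(0,1)$ and $T=H+\log(1/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(i)*
$$\sup_{w\in\mathbb R^W}|R(w)-\widehat R(w)|\le C\sqrt{\frac{aT}{n}}+C\,\frac{bT}{n}\log^3\Big(e+\frac{n}{bT}\Big).$$

*(ii) For all $w\in\mathbb R^W$,*
$$R(w)\le2\widehat R(w)+C\,\frac{(a\log(en)+b)(T+WL\log n)}{n}.$$

**Corollary 3.2.** *Let Assumption 2.3 hold. Under Assumption 2.1, with probability at least $1-\delta$,*
$$\sup_w|R(w)-\widehat R(w)|\le C\sqrt{\frac{\tau T}{n}}+C\,\frac{\tau T\log^5(4n)}{n}.$$
*Under Assumption 2.2, with probability at least $1-\delta$,*
$$\sup_w|R(w)-\widehat R(w)|\le C\sqrt{\frac{T}{\gamma n}}.$$

**Remark 3.3.** The excess risk of any empirical risk minimizer is at most twice these bounds. By Theorem 3.1(ii) and Lemma 5.1, every network with zero training error has test error $\tau T/n$, up to logarithmic factors. The learner needs no knowledge of $\mu$, $\tau$ or $\gamma$.

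### 3.2. Bracketing entropy of the network

Let $\pi$ be a Borel probability measure on $\mathbb R^d$. An *$\varepsilon$-bracket* is a pair $(g,B)$, where $g:\mathbb R^d\to\{0,1\}$ and $B\subset\mathbb R^d$ are Borel and $\pi(B)\le\varepsilon$. It *contains* $h$ if $h=g$ at every point outside $B$. Let $\mathfrak N(\varepsilon,\pi)$ be the least number of $\varepsilon$-brackets needed to contain all $h_w$.

**Theorem 3.4 (Uniform Bracketing).** *Under Assumption 2.3, for every $\pi$ and every $\varepsilon\in(0,1]$,*
$$\log\mathfrak N(\varepsilon,\pi)\le C\,WL\log(2WU/\varepsilon).$$

**Remark 3.5.** For any mixing rate, $\operatorname{Var}\mu_n(A)\le n^{-1}(1+2\sum_{k=1}^{n-1}\alpha(k))$. Theorem 3.4 and Chebyshev's inequality therefore give distribution-free uniform convergence for every prescribed rate $\alpha(k)\to0$. This argument needs a sample size exponential in $H$, and we do not determine the correct sample size for polynomial mixing rates. Our results also do not cover sigmoid or softmax activations.

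## 4. Examples and Lower Bounds

### 4.1. Optimality of the bounds

For $W>CL>C^2$, Bartlett et al. (2019) construct ReLU networks with at most $W$ parameters, at most $L$ layers, and VC dimension $V\ge cWL\log(W/L)$. If $L\le W^{0.99}$, then $V\ge cH$.

Let $\pi$ be uniform on a shattered set of size $V$. A $\frac12$-bracket contains at most $2^{V/2}$ labellings of this set. Hence $\log\mathfrak N(\frac12,\pi)\ge cH$, and Theorem 3.4 has the optimal dependence on the size of the network.

Next, consider the chain that draws a fresh sample from $\mu$ with probability $\gamma$ and otherwise stays in place. It satisfies Assumption 2.2. With probability at least $\frac12$, it uses at most $2(1+\gamma n)$ independent samples, and this event is independent of their values. The standard agnostic lower bound [Anthony and Bartlett (1999), Chapter 5] then shows that every learner has worst-case expected excess risk at least
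$$c\min\big\{1,\sqrt{H/(\gamma n)}\big\}.$$
Thus the leading terms in Corollary 3.2 are optimal at constant confidence.

### 4.2. Chains that are not $\beta$-mixing

Lubotzky et al. (1986) constructed finite sets of rotations whose random walk on the sphere has a spectral gap. The $k$-step law from any point has finite support, so every $\beta$-mixing coefficient equals one. Corollary 3.2 applies to this walk with any measurable labelling rule.

On a finite state space, the usual conversion of a spectral gap into a mixing time loses a factor $\log(1/\min_z\mu(z))$. For fully supported inputs in $\{0,1\}^d$, this factor is at least $d\log2$. Corollary 3.2 has no such factor.

### 4.3. Discriminators without norm constraints

Let $\varphi$ clip a real number to $[0,1]$. Since $\varphi(f_w)=\int_0^1\mathbf 1\{f_w>y\}\,dy$, we may treat $y$ as one more parameter and set all labels to zero. Corollary 3.2 then also bounds
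$$\sup_w|\mu_n\varphi(f_w)-\mu\varphi(f_w)|.$$
This is the statistical error of a bounded GAN discriminator class. Under our assumptions, it is controlled without any constraint on the norms of the weights.

## 5. Proofs of the Main Results

### 5.1. Auxiliary lemmas

We use two classical facts.

**(F1)** Any $s\ge1$ real polynomials of degree at most $D$ in $W$ variables, where $D\ge1$, realize at most $(22sD)^W$ sign vectors [Warren (1968), Goldberg and Jerrum (1995)].

**(F2)** Consider a semialgebraic family of sets with VC dimension at most $V$, where $V\ge1$, and a Borel measure of total mass at most one. For $\varepsilon\in(0,1]$, there is a nonempty set of at most $(2V/\varepsilon)^C$ points that meets every member of measure greater than $\varepsilon$ [Haussler and Welzl (1987), Blumer et al. (1989)]. It is called an *$\varepsilon$-net*.

#### 5.1.1. Concentration for one set by blocking

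The following lemma is a version of the inequality of Merlevède et al. (2009), with explicit dependence on $\tau$. We use their nested blocks and average over all offsets.

**Lemma 5.1.** *Assumption 2.1 implies Condition B$(48\tau,128\tau K^2)$, where $K=\lceil\log_2(4n)\rceil$.*

*Proof.* Put $p_t=\mathbb P(Z_t\in A)$ and $S_I=\sum_{t\in I}(\mathbf 1_A(Z_t)-p_t)$. The covariance of the terms at times $t$ and $t\pm k$ is at most $\min(p_t,e^{-k/\tau})$ in absolute value. Since $\int_0^\infty\min(p,e^{-x/\tau})\,dx=\tau v(p)$,
$$\operatorname{Var}S_I\le3\tau\sum_{t\in I}v(p_t).\tag{5.1}$$

*Step 1: the blocks.* Let $b_0$ be the least power of two with $b_0\ge16\tau K^2$. For each $k$ with $b_0\le2^k\le2^K$, delete the last $\lceil2^k/(4K)\rceil$ integers from every dyadic interval $[j2^k,(j+1)2^k)$.

There are at most $K$ such values of $k$, and each deletes a fraction at most $1/(2K)$. The retained set therefore has density $\rho\ge\frac12$, and it has period $2^K$.

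Let $\omega$ be uniform on $\{0,\dots,2^K-1\}$, and let $I_\omega$ consist of the $t\in[n]$ for which $t+\omega$ is retained. Then $S_{[n]}=\rho^{-1}\mathbb E_\omega S_{I_\omega}$. Fix $|\lambda|\le1/(2b_0)$, and put $\theta=\lambda/\rho$ and $\psi(I)=\log\mathbb Ee^{\theta S_I}$. Jensen's inequality gives $\psi\ge0$ and
$$\log\mathbb Ee^{\lambda S_{[n]}}\le\max_\omega\psi(I_\omega).$$

*Step 2: merging blocks.* Fix $\omega$. Call the part of $I_\omega$ whose shift by $\omega$ lies in one dyadic interval a block of that length. A block $I$ of length $b_0$ has $|\theta S_I|\le1$, so $\psi(I)\le\theta^2\operatorname{Var}S_I$.

Two sibling blocks $I,I'$ of length $2^k$, where $b_0\le 2^k\le 2^K$, are at distance at least $2^k/(4K)$. We use the standard inequality $|\operatorname{Cov}(F,G)|\le4\alpha\|F\|_\infty\|G\|_\infty$ [Ibragimov (1962)], where $\alpha$ is the mixing coefficient at this distance. Together with $\psi\ge0$, it gives
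$$\psi(I\cup I')-\psi(I)-\psi(I')\le4\exp\Big(-\frac{2^k}{4K\tau}+2^{k+1}|\theta|\Big)\le4\exp\Big(-\frac{2^k}{8K\tau}\Big)\le\frac1n.$$

All shifted indices lie in $[0,2^{K+1})$, and there are fewer than $n$ merges of two nonempty blocks. By (5.1) and the concavity of $v$,
$$\log\mathbb Ee^{\lambda S_{[n]}}\le1+\lambda^2\sigma^2,\qquad\sigma^2=12\tau n\,v(\mu(A)).$$

The case $\sigma=0$ is trivial. Otherwise, take $\lambda=\pm\min(\sqrt s/\sigma,\,1/(2b_0))$. Markov's inequality gives
$$\mathbb P\big(|S_{[n]}|>2\sigma\sqrt s+4b_0s\big)\le2e^{1-s}.$$
Since $b_0\le32\tau K^2$, the lemma follows. ∎

#### 5.1.2. Leverage scores and the number of scales

The *leverage scores* of a matrix are the diagonal entries of the orthogonal projection onto its column space. The next lemma shows that a row scaling which nearly preserves them involves only a few orders of magnitude.

**Lemma 5.2.** *Let $M$ be an $m\times r$ real matrix of rank $r$, and let $u\in\mathbb R^m$. Let $\ell_i(t)$ be the leverage scores of $\operatorname{diag}(e^{tu_i})M$. Suppose that, for all $i$,*
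$$\ell_i(0)\ge\frac1m,\qquad|\ell_i(1)-\ell_i(0)|\le\frac1{8m^2}.$$
*Then $\{u_1,\dots,u_m\}$ is covered by at most $r$ intervals of length $m$.*

*Proof.* Let $\Pi=\Pi(t)$ be the projection, and let $\Lambda=\operatorname{diag}(u)$. Differentiating the formula for an orthogonal projection gives
$$\Pi'=\Lambda\Pi+\Pi\Lambda-2\Pi\Lambda\Pi.$$
Since $\Pi_{ii}=\sum_j\Pi_{ij}^2$,
$$\ell_i'=2\sum_j\Pi_{ij}^2(u_i-u_j).$$

Call a nonempty proper subset $I\subset[m]$ a *cut* if $u_i-u_j\ge1$ for all $i\in I$ and $j\notin I$. For a cut, put $g_I(t)=\sum_{i\in I}\ell_i(t)$. In its derivative, the terms with both indices in $I$ cancel. Let $\lambda_k\in[0,1]$ be the eigenvalues of the principal submatrix $\Pi_{II}$, so that $g_I=\sum_k\lambda_k$. Then
$$g_I'\ge2\sum_{i\in I,\,j\notin I}\Pi_{ij}^2=2\sum_k\lambda_k(1-\lambda_k)\ge\sum_k\min(\lambda_k,1-\lambda_k)\ge\operatorname{dist}(g_I,\mathbb Z).$$

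In particular, $g_I$ is nondecreasing. By assumption, $g_I(1)-g_I(0)\le1/(8m)$. The mean value theorem gives a time $t\in(0,1)$ with $\operatorname{dist}(g_I(t),\mathbb Z)\le1/(8m)$. Consequently,
$$\operatorname{dist}(g_I(0),\mathbb Z)\le\frac1{4m}.$$

The cuts are nested, every $\ell_i(0)$ is at least $1/m$, and $\sum_i\ell_i(0)=r$. Hence the numbers $g_I(0)$ lie in $[1/m,r-1/m]$ and differ from each other by at least $1/m$. Their nearest integers are therefore distinct elements of $\{1,\dots,r-1\}$.

So the sorted list of the $u_i$ has at most $r-1$ gaps of length at least one. Splitting it at these gaps leaves at most $r$ groups, each of diameter less than $m$. ∎

#### 5.1.3. A cutting lemma in high dimension

A polynomial *crosses* a set if its sign is not constant on that set.

**Lemma 5.3 (Cutting Lemma).** *Let $\mathcal V$ be an $N$-dimensional vector space of real polynomials of degree at most $D$ in $W$ variables, where $N,D\ge1$. Let $\nu$ be a Borel probability measure on $\mathcal V$, and let $\varepsilon\in(0,1]$. Then $\mathbb R^W$ has a partition into at most*
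$$(2DN/\varepsilon)^{CW}$$
*cells with the following property. For each cell $Q$, all polynomials in $\mathcal V$ that cross $Q$ lie in a Borel set $E_Q$ with $\nu(E_Q)\le\varepsilon$.*

*Proof.* Identify $\mathcal V$ with $\mathbb R^N$. Each evaluation $p\mapsto p(w)$ is then a linear functional.

Let $\mathcal S$ be the family of sets $P\setminus P'$, where $P$ and $P'$ are unions of at most $4N$ polyhedra, each defined by at most $4N$ weak or strict affine inequalities. These sets are given by a fixed Boolean combination of $32N^2$ halfspaces, so $\mathcal S$ has VC dimension at most $(2N)^C$. By (F2), choose an $\varepsilon/3$-net $S_1$ for $(\mathcal S,\nu)$ of size
$$m_1\le(2N/\varepsilon)^C.$$

*Step 1: coarse cells.* Partition $\mathbb R^W$ according to the signs of the polynomials in $S_1$, and fix one part. Let $S_0\subset S_1$ consist of the polynomials that vanish on this part, and let $p_1,\dots,p_m$ be the others. If $m=0$, we declare the part a coarse cell.

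Otherwise, choose a basis $\phi=(\phi_1,\dots,\phi_r)$ of the span of $p_1,\dots,p_m$, and write $p_i=\langle\xi_i,\phi\rangle$. For $w$ in the part, let $M(w)$ have rows $\xi_i/p_i(w)$. This matrix has rank $r\le N$. Denote its leverage scores by $\ell_i(w)$.

The vector $M(w)\phi(w)$ has all entries equal to one. The column space thus contains the constant vectors, which gives
$$\ell_i(w)\ge1/m.\tag{5.2}$$

By the Cauchy–Binet formula and the matrix determinant lemma,
$$\ell_i(w)=\frac{\sum_{I\ni i}\det(\xi_I)^2\prod_{j\notin I}p_j(w)^2}{\sum_I\det(\xi_I)^2\prod_{j\notin I}p_j(w)^2}.$$
Here $I$ ranges over the $r$-element subsets of $[m]$, and $\xi_I$ is the corresponding square matrix. The numerator and denominator have degree at most $2mD$, and the denominator is positive on the part.

Subdivide the part according to the signs of $\ell_i(w)-k/(8m^2)$, for $i\in[m]$ and $k\in[8m^2]$. These are the signs of $8m^3$ polynomials of degree at most $2mD$. We call the resulting sets *coarse cells*. By (F1), there are at most $(2m_1D)^{CW}$ coarse cells in total. On each of them, every leverage score varies by at most $1/(8m^2)$.

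*Step 2: most ratios lie in few intervals.* Fix a coarse cell and a reference point $w_0$ in it. Every polynomial in $\operatorname{span}S_0$ vanishes on the cell. The set
$$E_0=\{p:p(w_0)=0\}\setminus\operatorname{span}S_0$$
belongs to $\mathcal S$ and misses $S_1$. Hence $\nu(E_0)\le\varepsilon/3$.

Let $w$ be any point of the coarse cell. The ratios $p_i(w)/p_i(w_0)$ are positive, and multiplying the rows of $M(w)$ by them gives $M(w_0)$. By (5.2) and Step 1, Lemma 5.2 applies with $u_i=\log(p_i(w)/p_i(w_0))$. All these ratios therefore lie in a set $J_w$ that is a union of at most $N$ intervals $[y,e^{m_1}y]$ with $y>0$. If $m=0$, take $J_w=\emptyset$.

Consider
$$E_1(w)=\{p:p(w_0)\ne0,\ p(w)/p(w_0)\notin J_w\}.$$
Splitting according to the sign of $p(w_0)$ shows that this set belongs to $\mathcal S$. It misses $S_1$, so $\nu(E_1(w))\le\varepsilon/3$.

Put $\eta=1/(4N)$. Since $\log(1+\eta)\ge1/(8N)$, the set $J_w$ is covered by at most
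$$K=8N^2m_1$$
intervals of the form $[y,(1+\eta)y]$ with $y>0$.

*Step 3: fine cells.* Restrict $\nu$ to $\{p:p(w_0)\ne0\}$, and let $\nu'$ be its image under $p\mapsto p/p(w_0)$. Choose an $\varepsilon/(3K)$-net $S_2$ for $(\mathcal S,\nu')$. Its size is $m_2\le(2N/\varepsilon)^C$.

Subdivide the coarse cell according to the signs of
$$q\quad\text{and}\quad(1+\eta)q-q',\qquad q,q'\in S_2.\tag{5.3}$$
By (F1), the total number of resulting cells is at most
$$(2m_1D)^{CW}(44m_2^2D)^W\le(2DN/\varepsilon)^{CW}.$$

*Step 4: few polynomials cross a fine cell.* Fix a fine cell $Q$ and one point $w\in Q$. For each of the at most $K$ intervals covering $J_w$, consider the slab
$$\Sigma=\{q\in\mathcal V:y\le q(w)\le(1+\eta)y\}.$$

If $S_2\cap\Sigma$ is empty, put $P_\Sigma=\emptyset$. Otherwise, choose $q_1,\dots,q_k\in S_2\cap\Sigma$ that form a basis of $\operatorname{span}(S_2\cap\Sigma)$ with the largest absolute determinant. Put
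$$P_\Sigma=\Big\{\sum_{i=1}^kc_iq_i:|c_i|\le1\Big\}.$$
Cramer's rule gives $S_2\cap\Sigma\subset P_\Sigma$. In either case, $\Sigma\setminus P_\Sigma$ belongs to $\mathcal S$ and misses $S_2$. Hence
$$\nu'(\Sigma\setminus P_\Sigma)\le\varepsilon/(3K).\tag{5.4}$$

We claim that every $q=\sum_ic_iq_i\in\Sigma\cap P_\Sigma$ is positive throughout $Q$. First,
$$y\le q(w)\le y\Big(\sum_ic_i+N\eta\Big),$$
so $\sum_ic_i\ge\frac34$. Now let $w'\in Q$. The signs in (5.3) are the same at $w$ and $w'$. Thus $y'=\min_iq_i(w')$ is positive, and every $q_i(w')$ lies in $[y',(1+\eta)y']$. It follows that
$$q(w')\ge y'\Big(\sum_ic_i-N\eta\Big)\ge y'/2>0,$$
which proves the claim.

Define
$$E_Q=E_0\cup E_1(w)\cup\bigcup_\Sigma\{p:p(w_0)\ne0,\ p/p(w_0)\in\Sigma\setminus P_\Sigma\}.$$
Step 2 and (5.4) give $\nu(E_Q)\le\varepsilon$. Let $p\notin E_Q$. If $p(w_0)=0$, then $p$ vanishes on $Q$. Otherwise, $p/p(w_0)$ lies in some $\Sigma\cap P_\Sigma$ and is positive on $Q$. In neither case does $p$ cross $Q$. ∎

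#### 5.1.4. Activation patterns

Let $s_w(x)\in\{0,1\}^U$ record which pre-activations are positive. Its output coordinate is $h_w(x)$.

For a fixed $s\in\{0,1\}^U$, replace the ReLU at each hidden unit $j$ by multiplication by $s_j$. Let $p_{x,s,j}(w)$ be the resulting pre-activation of unit $j$. It is a polynomial in $w$ of degree at most $L$. Induction over the layers gives
$$s_w(x)=s\iff\mathbf 1\{p_{x,s,j}(w)>0\}=s_j\ \text{ for all }j\in[U].\tag{5.5}$$

**Lemma 5.4.** *For every $\pi$ and $\varepsilon\in(0,1]$, there is a set $\mathcal R\subset\mathbb R^W$ of size at most $(2WU/\varepsilon)^{CWL}$ with the following property. For every $w$, some $\bar w\in\mathcal R$ satisfies $\pi(s_w\ne s_{\bar w})\le\varepsilon/2$.*

*Proof.* We count patterns layer by layer, as in Bartlett et al. (2019). Fix $m$ inputs. Once the patterns of the earlier layers are fixed on these inputs, the next layer is determined by the signs of at most $mU$ polynomials of degree at most $L$. By (F1), there are at most $(22mUL)^{WL}$ patterns on the $m$ inputs.

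The family of sets $\{x:s_w(x)\ne s_{w'}(x)\}$ therefore has at most $(22mUL)^{2WL}$ traces on $m$ points. Since $L\le U$, its VC dimension is at most $CH$. By (F2), it has an $\varepsilon/2$-net of size $m\le(2WU/\varepsilon)^C$.

Let $\mathcal R$ contain one parameter for each pattern on this net. If $w$ and $\bar w$ have the same pattern on the net, their disagreement set misses the net and so has measure at most $\varepsilon/2$. ∎

### 5.2. Proof of Theorem 3.4

Let $\mathcal V$ be the space of polynomials of degree at most $L$ in $W$ variables. Its dimension satisfies $N\le(W+1)^L$.

Take $\mathcal R$ from Lemma 5.4, and fix $\bar w\in\mathcal R$. Let $\nu$ be the law of $p_{X,s_{\bar w}(X),j}$, where $X\sim\pi$ and $j$ is independent and uniform on $[U]$. Apply Lemma 5.3 to $\nu$ with accuracy $\varepsilon/(2U)$. For each resulting cell $Q$, the set
$$F_Q=\{x:p_{x,s_{\bar w}(x),j}\in E_Q\text{ for some }j\}$$
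satisfies $\pi(F_Q)\le U\nu(E_Q)\le\varepsilon/2$.

Call the pair $(\bar w,Q)$ *active* if some $w\in Q$ has $\pi(s_w\ne s_{\bar w})\le\varepsilon/2$. For an active pair, fix one such $w$ and put
$$B=F_Q\cup\{s_w\ne s_{\bar w}\}.$$
Then $\pi(B)\le\varepsilon$.

Let $x\notin B$ and $s=s_{\bar w}(x)$. The conditions on the right of (5.5) hold at $w$. None of the polynomials involved crosses $Q$, so these conditions hold at every $w'\in Q$. Hence $s_{w'}(x)=s$, and in particular $h_{w'}(x)=h_{\bar w}(x)$. The bracket $(h_{\bar w},B)$ thus contains $h_{w'}$ for every $w'\in Q$.

By Lemma 5.4, every parameter lies in the cell of some active pair. The number of pairs is at most
$$(2WU/\varepsilon)^{CWL}\big(4UL(W+1)^L/\varepsilon\big)^{CW}.$$
Taking logarithms proves the theorem. ∎

### 5.3. Proof of Theorem 3.1

Let $\pi$ be the input marginal of $\mu$. A bracket $(g,B)$ containing $h_w$ gives the sets
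$$A^-=\{(x,y):x\notin B,\ g(x)\ne y\},\qquad A^+=A^-\cup(B\times\{0,1\}).$$
They satisfy $A^-\subset A_w\subset A^+$ and $\mu(A^+\setminus A^-)=\pi(B)$. The brackets are not random, so Condition B applies to these sets and to their Boolean combinations.

(i) Put $\kappa=bT/n$. We may assume $\kappa<\frac12$, since otherwise the bound is trivial. Let $K=\lceil\log_2(1/\kappa)\rceil$.

For each $k\in[K]$, fix a family of $2^{-k}$-brackets from Theorem 3.4. For each $w$, let $A_k^+(w)$ be the upper set of a bracket in this family that contains $h_w$. Put
$$G_k(w)=\bigcap_{j\le k}A_j^+(w),\qquad\Delta_k(w)=G_{k-1}(w)\setminus G_k(w),$$
where $G_0$ is the whole space. Then $A_w\subset G_k(w)$ and $\mu(G_k(w)\setminus A_w)\le2^{-k}$. Consequently, $\mu(\Delta_k(w))\le2^{1-k}$ and
$$(\mu_n-\mu)(A_w)\le2^{-K}+(\mu_n-\mu)(G_K(w))\le\kappa+\sum_{k=1}^K|(\mu_n-\mu)(\Delta_k(w))|.$$

As $w$ varies, $\Delta_k(w)$ takes at most $\exp(CHk^2)$ values. Apply Condition B to each of them with $s=C'Tk^2$, where $C'$ is a sufficiently large absolute constant. By the union bound, all these inequalities hold together with probability at least $1-\delta/2$. Since $v(2^{1-k})\le k2^{1-k}$, on this event
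$$\sup_w(\mu_n-\mu)(A_w)\le\kappa+C\sum_{k=1}^K\Big(\sqrt{\frac{aTk^32^{-k}}{n}}+\kappa k^2\Big)\le C\sqrt{\frac{aT}{n}}+C\kappa K^3.$$
The same argument applied to the complements of the sets $A_w$ bounds the opposite deviation.

(ii) Use $1/n$-brackets, and put
$$s=\log\big(6\,\mathfrak N(1/n,\pi)/\delta\big)\le C(T+WL\log n).$$
With probability at least $1-\delta$, the deviation bound in Condition B holds for all their lower sets.

Fix $w$, let $A^-$ be its lower set, and put $p=\mu(A^-)$. Then $R(w)\le p+1/n$, so the claim is immediate if $p<1/n$. Otherwise $v(p)\le p\log(en)$, and
$$p\le\mu_n(A^-)+\sqrt{\frac{ap\log(en)\,s}{n}}+\frac{bs}{n}\le\widehat R(w)+\frac p2+\frac{(a\log(en)+2b)s}{2n}.$$
Rearranging proves (ii). ∎

### 5.4. Proof of Corollary 3.2

Under Assumption 2.1, combine Theorem 3.1(i) with Lemma 5.1.

Under Assumption 2.2, we use the Bernstein inequality of Jiang et al. (2018). If $|g|\le1$, $\mu g=0$ and $\mu g^2\le\sigma^2$, it gives
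$$\mathbb P(\mu_ng>t)\le\exp\Big(-\frac{\gamma nt^2}{4\sigma^2+10t}\Big),\qquad t>0.$$
Taking $g=\pm(\mathbf 1_A-\mu(A))$ yields Condition B$(4/\gamma,10/\gamma)$.

Put $\kappa=10T/(\gamma n)$. If $\kappa\le1$, then $\kappa\log^3(e+1/\kappa)\le C\sqrt\kappa$, and Theorem 3.1(i) gives the claim. If $\kappa>1$, the claim is trivial. ∎
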